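\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\MH}{\mathrm{MH}}
\newcommand{\EX}{\mathrm{EX}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Geometric Ergodicity of the Exchange Algorithm\\ without Uniform Continuity of the Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exchange algorithm samples a doubly-intractable posterior by imitating a Metropolis--Hastings chain that cannot be run. Existing guarantees of geometric ergodicity require the data distributions at nearby parameters to overlap uniformly, which already fails for Poisson counts with a logarithmic link. We show that exponential families need no such condition. For every exponential family in its natural parametrization, and every prior in a class containing the log-concave and Student priors, the random-walk exchange chain is geometrically ergodic if and only if the Metropolis--Hastings chain is. For log-concave priors and Gaussian proposals, the two Dirichlet forms differ by a factor of at most $10^6\alpha^{-9}$, where $\alpha$ is the smallest acceptance rate of the Metropolis--Hastings chain. This factor has no other dependence on the model, the data or the dimension, and a polynomial dependence on $\alpha$ is unavoidable. Explicit bounds on spectral gaps and asymptotic variances follow.
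\end{abstract}

\section{Introduction}

Likelihoods for spatial patterns, networks and dispersed counts are often specified as $p_\theta(x)=f_\theta(x)/Z(\theta)$, with a normalizing function $Z$ that cannot be computed. Most of these models are exponential families,
\begin{equation}\label{eq:family}
p_\theta(x)=\exp\{\theta\cdot T(x)-\eta(\theta)\},\qquad \theta\in\Theta\subset\R^d,
\end{equation}
where densities are taken with respect to a base measure $\nu$. The statistic $T$ is frequently unbounded.

\begin{example}[Strauss process]\label{eg:strauss}
Let $x$ be a point pattern in a window of unit area, and let $\nu$ be the law of the unit-rate Poisson process. The two coordinates of $T(x)$ are the number of points and the number of pairs closer than a given distance. Here $\Theta=\R\times(-\infty,0)$.
\end{example}

\begin{example}[Conway--Maxwell--Poisson model]\label{eg:cmp}
Let $\nu$ be counting measure on the nonnegative integers, $T(x)=(x,-\log x!)$ and $\Theta=\R\times(0,\infty)$.
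\end{example}

Given a prior $\pi$, the Metropolis--Hastings chain $P_\MH$ for the posterior needs ratios of $Z$. The exchange chain $P_\EX$ of Murray, Ghahramani and MacKay \cite{MGM} avoids them by simulating one artificial data set per iteration. We ask how much convergence is lost in return.

The closest earlier answer is the main theorem of Wang \cite[Theorem 6]{Wang}. It gives geometric ergodicity of the random-walk exchange chain under two hypotheses. The posterior must satisfy the tail conditions of \cite{JH} or \cite{MT}, and the likelihood must be uniformly continuous:
\begin{equation}\label{eq:UC}
\|p_\theta-p_{\theta'}\|_\TV\le c(|\theta-\theta'|),\qquad c\text{ continuous},\quad c(0)=0.
\end{equation}
Condition \eqref{eq:UC} holds when $T$ is bounded. For Poisson counts with log mean $\theta$, however,
\begin{equation}\label{eq:poisson}
\sum_x\sqrt{p_\theta(x)p_{\theta+z}(x)}=\exp\{-\tfrac12e^\theta(e^{z/2}-1)^2\}\longrightarrow0\qquad(\theta\to\infty)
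\end{equation}
for every $z\ne0$. Thus \eqref{eq:UC} fails in Example \ref{eg:cmp} (take $\theta_2=1$) and in Example \ref{eg:strauss} (let $\theta_2\uparrow0$). The theorem also gives no rate, and explicit rates are left open in \cite{Wang}.

This paper makes the following contributions.
\begin{itemize}
\item We replace \eqref{eq:UC} by a strictly weaker condition (Theorem \ref{thm:ge}). For a large class of priors, the new condition holds in every exponential family. The tail conditions can then be dropped as well, and the two chains are geometrically ergodic together or not at all (Corollary \ref{cor:iff}).
\item For log-concave priors and Gaussian proposals we prove an explicit, dimension-free comparison of the two chains (Theorem \ref{thm:rate}). If the acceptance rate of $P_\MH$ is at least a fixed constant, their spectral gaps and all their asymptotic variances agree up to a constant factor.
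\item We show that some hypothesis on the prior is necessary (Example \ref{eg:prior}), and that the comparison must deteriorate polynomially with the acceptance rate (Example \ref{eg:ball}).
\end{itemize}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:results} contains the results, their proofs and applications, and Section \ref{sec:conclusion} lists what remains open.

For readers who know the area, we compare with work other than \cite{Wang}. Yuan and Wang \cite[Proposition 3]{YW} bound the ratio of the two transition densities below by $1-\sup_{\theta,\theta'}\|p_\theta-p_{\theta'}\|_\TV$, which is zero in the examples above. Sherlock and Lee \cite[Theorem 1]{SL} show that rare long proposals can be ignored in such comparisons. We use their truncation idea, but it does not rescue a bound based on total variation, because \eqref{eq:poisson} holds for arbitrarily short steps. Andrieu et al.\ \cite{AYDC} prove that averaging more simulations can only improve the right spectral gap. Explicit rates for $P_\MH$ itself, through its smallest acceptance rate, appear in \cite{ALPW,Power}.

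Our starting point is an inequality showing that a move can be accepted with good probability even when the two data distributions are nearly singular. Caimo and Friel \cite{CF} observed heuristically, for random graph models, that moves towards the bulk of the posterior tend to be accepted. Lemma \ref{lem:key} makes a statement of this kind precise.

\section{Preliminaries}\label{sec:prelim}

\subsection{The exchange algorithm}

Let $\Theta\subset\R^d$ be open and convex. The prior $\pi=e^{-V}$ may be improper, but the posterior is a probability density $\mu=e^{-U}$. We take $U$ and $V$ finite on $\Theta$, and $U=\infty$ elsewhere. In the family \eqref{eq:family},
\begin{equation}\label{eq:U}
U(\theta)=V(\theta)+\eta(\theta)-\theta\cdot T(x)+\text{const},
\end{equation}
and $\eta$ is convex.

From $\theta$, both chains propose $y=\theta+z$ with $z\sim q$. Throughout, \emph{$q$ is a symmetric Lebesgue density that is bounded away from zero near the origin}. The chain $P_\MH$ accepts with probability
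\[
a_\MH(\theta,y)=\min\{1,e^{U(\theta)-U(y)}\}.
\]
The chain $P_\EX$ draws $w\sim p_y$ and accepts with probability $\min\{1,\Lambda\}$, where
\[
\Lambda=\frac{\pi(y)f_y(x)f_\theta(w)}{\pi(\theta)f_\theta(x)f_y(w)}
=\frac{\mu(y)p_\theta(w)}{\mu(\theta)p_y(w)}.
\]
Put $a_\EX(\theta,y)=\E\min\{1,\Lambda\}$. Both acceptance functions are set to zero when an argument lies outside $\Theta$. Both chains are $\mu$-reversible, and by \cite{Wang},
\begin{equation}\label{eq:peskun}
(1-\|p_\theta-p_y\|_\TV)\,a_\MH(\theta,y)\le a_\EX(\theta,y)\le a_\MH(\theta,y).
\end{equation}

\subsection{Markov chain convergence}

Let $P$ be either chain, with acceptance function $a$ and acceptance rate $A(\theta)=\int a(\theta,\theta+z)q(z)\,dz$. Norms, inner products and variances refer to $L^2(\mu)$, and $L_0^2(\mu)$ is the subspace of centred functions. Define
\[
\cE^\pm(f)=\langle f,(I\pm P)f\rangle=\frac12\iint(f(\theta)\pm f(y))^2P(\theta,dy)\mu(d\theta).
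\]
Then $\cE=\cE^-$ is the Dirichlet form. The right spectral gap $\gamma_R(P)$ is the infimum of $\cE$ over unit vectors of $L_0^2(\mu)$. The spectral gap $\gamma(P)$ is the infimum of $\min\{\cE^-,\cE^+\}$ over the same set.

The chain is \emph{geometrically ergodic} if $\|P^n(\theta,\cdot)-\mu\|_\TV\le C(\theta)r^n$ for some $r<1$, with $C$ finite $\mu$-almost everywhere. For reversible chains this is equivalent to $\gamma(P)>0$ \cite{RR,RT}. Testing with indicators of small sets, and using \eqref{eq:peskun}, gives
\begin{equation}\label{eq:basic}
\gamma(P)\le\gamma_R(P)\le\essinf_\Theta A,\qquad \cE_\EX\le\cE_\MH.
\end{equation}
When $q$ is Gaussian, $P_\MH$ is a positive operator \cite[Lemma 3.1]{Bax}, so $\gamma(P_\MH)=\gamma_R(P_\MH)$.

\subsection{Notation}

We write
\[
\alpha=\essinf_\Theta A_\MH
\]
for the smallest acceptance rate of $P_\MH$. For a positive definite matrix $\Sigma$, let $\lambda_\Sigma$ be the largest constant such that
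\[
\lambda_\Sigma\Var(g)\le\mu(\nabla g^\top\Sigma\nabla g)
\]
for all bounded Lipschitz $g$, and let $\lambda=\lambda_I$. If $U$ is convex, then $\lambda>0$ \cite{Bob}. If $U-k|\theta|^2/2$ is convex, then $\lambda\ge k$ \cite{BL}.

Open balls are denoted by $B(\theta,r)$. The vector $\xi$ is standard Gaussian, $\varphi_\theta$ is the density of $\theta+\xi$, and $\Phi$ is the standard normal distribution function.

\begin{definition}[Almost convexity]
For measurable $F:\Theta\to\R$, let
\[
\omega_F(r)=\sup\{F((1-s)\theta+sy)-(1-s)F(\theta)-sF(y)\},
\]
the supremum being over $s\in[0,1]$ and $\theta,y\in\Theta$ with $|\theta-y|\le r$. We call $F$ \emph{almost convex} if $\omega_F(r)<\infty$ for every finite $r$.
\end{definition}

Convex, Lipschitz and bounded functions are almost convex. So are functions with Hessian bounded below, and sums of all these. Hence $V$ is almost convex for every log-concave prior, for Student priors, and for finite Gaussian mixtures with a common covariance.

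\section{Theoretical results}\label{sec:results}

We first bound the acceptance probability of a single move. We then turn that bound into convergence results, and finally apply them to specific models.

\subsection{A lower bound on the acceptance probability}

The next lemma says that a move is accepted with good probability whenever the posterior would not fall sharply if the move were continued a little further.

\begin{lemma}\label{lem:key}
In the family \eqref{eq:family}, let $\theta,y\in\Theta$, $t>0$ and $y^+=y+t(y-\theta)$. Then
\[
a_\EX(\theta,y)\ge\Big(\tfrac12\,e^{-(1+t)\omega_V(|y^+-\theta|)}\,a_\MH(y,y^+)\Big)^{1/t}.
\]
\end{lemma}

\begin{proof}
We may assume $y^+\in\Theta$. Write $\Delta F=tF(\theta)-(1+t)F(y)+F(y^+)$. This vanishes for affine $F$, so $\Delta\eta=\Delta U-\Delta V$ by \eqref{eq:U}. By \eqref{eq:family}, $\int p_y^{1+t}p_\theta^{-t}\,d\nu=e^{\Delta\eta}$. Therefore
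\[
\E\Lambda^{-t}=e^{t(U(y)-U(\theta))+\Delta\eta}=e^{U(y^+)-U(y)-\Delta V}.
\]
Since $y=(t\theta+y^+)/(1+t)$, we have $-\Delta V\le(1+t)\omega_V(|y^+-\theta|)$. Jensen's inequality for the convex decreasing function $s\mapsto s^{-1/t}$ gives
\[
a_\EX(\theta,y)=\E\big[\max\{1,\Lambda^{-t}\}^{-1/t}\big]\ge(1+\E\Lambda^{-t})^{-1/t}.
\]
Finally, $1+\E\Lambda^{-t}\le2e^{(1+t)\omega_V(|y^+-\theta|)}/a_\MH(y,y^+)$.
\end{proof}

The case $t=1$ suggests a condition that makes sense for any model.

\begin{definition}[Two-step condition]
Condition $(\mathcal T)$ holds if there are $\kappa,\delta>0$ such that, for all $\theta\in\Theta$ and $|z|<\delta$,
\[
a_\EX(\theta,\theta+z)\ge\kappa\min\{a_\MH(\theta,\theta+z),\ a_\MH(\theta+z,\theta+2z)\}.
\]
\end{definition}

By \eqref{eq:peskun}, uniform continuity \eqref{eq:UC} implies $(\mathcal T)$. By Lemma \ref{lem:key}, $(\mathcal T)$ holds for every exponential family with $V$ almost convex. In view of \eqref{eq:poisson}, it is strictly weaker than \eqref{eq:UC}.

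\subsection{Convergence rate: overview of the results}

Two questions guide the rest of the section.
\begin{itemize}
\item \textbf{Question 1.} Is $(\mathcal T)$ enough for $P_\EX$ to inherit geometric ergodicity?
\item \textbf{Question 2.} How much slower than $P_\MH$ can $P_\EX$ be?
\end{itemize}
Theorem \ref{thm:ge} answers the first positively for all almost convex $U$, and also under the tail conditions of \cite{Wang}. Theorem \ref{thm:rate} and Example \ref{eg:ball} answer the second for exponential families with log-concave priors and Gaussian proposals, up to the value of an exponent.

Lemma \ref{lem:key} says little about moves that overshoot a sharp ridge of the posterior, so we do not compare the two kernels pointwise. We show instead that exchange chains started at nearby points can reach a common point in one step.

\subsection{Convergence of the exchange chain}

We say that $P$ is \emph{$(\rho,\varepsilon)$-close coupling} if, for all $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le\rho$,
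\begin{equation}\label{eq:cc}
\int\min\{q(y-\theta)a(\theta,y),\ q(y-\theta')a(\theta',y)\}\,dy\ge\varepsilon.
\end{equation}
Deducing convergence from such an overlap is a standard method \cite{LS,ALPW}. The next two auxiliary lemmas give it in the form we need. The first uses a pointwise gradient in the sense of Haj{\l}asz \cite{Haj}.

\begin{lemma}\label{lem:smooth}
Let $P$ be $(\rho,\varepsilon)$-close coupling. For each bounded measurable $f$ and each choice of sign, there is a bounded Lipschitz $g$ with
\[
\|f-g\|\le\sqrt{2\cE^\pm(f)/\varepsilon},\qquad
\|\nabla g\|\le\frac4\rho\sqrt{2\cE^\pm(f)/\varepsilon}.
\]
Consequently $\gamma(P)\ge\varepsilon(2+4/\rho)^{-2}\min\{1,\lambda/2\}$.
\end{lemma}

\begin{proof}
Define $G\ge0$ by $G(\theta)^2=\varepsilon^{-1}\int(f(\theta)\pm f(y))^2P(\theta,dy)$. Then $G$ is bounded and $\|G\|^2=2\cE^\pm(f)/\varepsilon$. Apply the triangle inequality in $L^2$ of the measure whose density is the integrand in \eqref{eq:cc}. This gives
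\[
|f(\theta)-f(\theta')|\le G(\theta)+G(\theta')\qquad\text{when }|\theta-\theta'|\le\rho.
\]
Set
\[
\phi_s(\theta)=\sup_{\Theta\cap B(\theta,s)}(f-G),\qquad g=\frac2\rho\int_0^{\rho/2}\phi_s\,ds.
\]
For $0<s\le\rho$ we have $f-G\le\phi_s\le f+G$, so $|f-g|\le G$. If $\ell=|\theta-\theta'|\le\rho/2$, then $\phi_s(\theta')\le\phi_{s+\ell}(\theta)$, and hence
\[
g(\theta')-g(\theta)\le\frac2\rho\Big(\int_{\rho/2}^{\rho/2+\ell}-\int_0^\ell\Big)\phi_s(\theta)\,ds\le\frac{4\ell}{\rho}G(\theta).
\]
As $G$ is bounded and $\Theta$ is convex, $g$ is Lipschitz. Also $|\nabla g|\le4G/\rho$ wherever $g$ is differentiable.

For the last claim we may assume $\lambda>0$. For bounded centred $f$ we have $\|f\|\le\|f-g\|+\lambda^{-1/2}\|\nabla g\|$. Such $f$ are dense in $L_0^2(\mu)$, and the claim follows by using both signs.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $g$ be bounded and Lipschitz, and let $R\in(0,\infty]$ satisfy $\omega_U(R)<\infty$. Then
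\[
\cE_\MH(g)\le\frac{e^{\omega_U(R)}}2\int_{|z|\le R}\|z\cdot\nabla g\|^2q(z)\,dz+2\Var(g)\int_{|z|>R}q(z)\,dz.
\]
\end{lemma}

\begin{proof}
We have $\cE_\MH(g)=\frac12\int J(z)q(z)\,dz$, where
\[
J(z)=\int\min\{\mu(\theta),\mu(\theta+z)\}\,(g(\theta+z)-g(\theta))^2\,d\theta.
\]
Always $J(z)\le4\Var(g)$. If $|z|\le R$, the minimum is at most $e^{\omega_U(R)}\mu(\theta+sz)$ for every $s\in[0,1]$. The squared increment is at most $\int_0^1(z\cdot\nabla g(\theta+sz))^2\,ds$ for almost every $\theta$. Thus $J(z)\le e^{\omega_U(R)}\|z\cdot\nabla g\|^2$.
\end{proof}

\subsubsection{Geometric ergodicity under the two-step condition}

To include the posteriors treated in \cite{Wang}, we introduce a tail condition. Condition $(\mathcal B)$ holds if $\Theta=\R^d$, $U$ is continuous, and there are $c,R_0>0$ and $\beta\in(0,1/2]$ such that, whenever $|\theta|\ge R_0$:
\begin{itemize}
\item[$(\mathcal B1)$] $U(s\theta)\ge U(\theta)+c(s-1)|\theta|$ for all $s\ge1$;
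\item[$(\mathcal B2)$] $U$ is nonincreasing along every segment in $B(\theta,3)$ with a direction vector $u$ satisfying $|u+n(\theta)|\le\beta$, where $n(\theta)=\theta/|\theta|$.
\end{itemize}

\begin{theorem}\label{thm:ge}
Consider any model satisfying $(\mathcal T)$.
\begin{enumerate}
\item[(a)] If $(\mathcal B)$ holds, then $P_\EX$ and $P_\MH$ are geometrically ergodic.
\item[(b)] If $U$ is almost convex, the following are equivalent:
\begin{enumerate}
\item[(i)] $P_\EX$ is geometrically ergodic;
\item[(ii)] $P_\MH$ is geometrically ergodic;
\item[(iii)] $\alpha>0$ and $\lambda>0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\delta\le1$ and $q_0>0$ so that $(\mathcal T)$ and $q(z)\ge q_0$ hold for $|z|<\delta$. We look for constants $\rho,\rho',K>0$ with the following property. Every $\theta\in\Theta$ has a ball $D\subset\Theta$ of radius $\rho'$ such that
\begin{equation}\label{eq:land}
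|y-\theta'|<\delta,\qquad U(y)\le U(\theta')+K,\qquad U(2y-\theta')\le U(y)+K
\end{equation}
for all $\theta'\in\Theta$ with $|\theta'-\theta|\le\rho$ and almost all $y\in D$.

This property makes $P_\MH$ close coupling with $\varepsilon=q_0e^{-K}\operatorname{vol}(D)$. By $(\mathcal T)$, it makes $P_\EX$ close coupling with $\kappa\varepsilon$ in place of $\varepsilon$. If also $\lambda>0$, both chains are geometrically ergodic by Lemma \ref{lem:smooth}.

\emph{Part (a).} We use an inward cone, as in \cite{JH}. Take $\rho=\rho'=\beta\delta/4$. For $|\theta|\ge R_0$, let $D=B(\theta-\frac\delta2n(\theta),\rho)$. Then $y-\theta'=\frac\delta2u$ with $|u+n(\theta)|\le\beta$, and the segment from $\theta'$ to $2y-\theta'$ lies in $B(\theta,3)$. So $(\mathcal B2)$ gives \eqref{eq:land}. For $|\theta|<R_0$, take $D=B(\theta,\rho)$ and use the boundedness of $U$ on $B(0,R_0+3)$.

It remains to check $\lambda>0$, which is a standard Hardy inequality argument. Put $R_1=\max\{R_0,2d/c\}$. For a unit vector $e$, let $W(r)=r^{d-1}e^{-U(re)}$. By $(\mathcal B1)$, $W(r')\le W(r)e^{-c(r'-r)/2}$ for $r'\ge r\ge R_1$, so $\int_r^\infty W\le2W(r)/c$. Let $h$ be bounded, Lipschitz and zero on $B(0,R_1)$. Integration by parts along the ray gives $\int h^2W\le(4/c)\int|h\,\partial_rh|W$. By Cauchy--Schwarz and integration over $e$, we get $\|h\|\le(4/c)\|\nabla h\|$.

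Let $B_*=B(0,R_1+1)$. Let $\chi$ be a $1$-Lipschitz cutoff with values in $[0,1]$, equal to $0$ on $B(0,R_1)$ and to $1$ outside $B_*$. Taking $h=\chi g$ gives
\[
\|g\|\le(1+4/c)\|g\mathbf 1_{B_*}\|+(4/c)\|\nabla g\|.
\]
Subtract from $g$ its Lebesgue average over $B_*$. On $B_*$ the density $\mu$ lies between two positive constants, so the Poincar\'e inequality for a ball bounds $\|g\mathbf 1_{B_*}\|$ by a multiple of $\|\nabla g\|$. Hence $\lambda>0$.

\emph{Part (b): either of (i) and (ii) implies (iii).} By \eqref{eq:basic}, $\gamma_0=\gamma_R(P_\MH)>0$ and $\alpha\ge\gamma_0$. Choose $R<\infty$ with $\int_{|z|>R}q\le\gamma_0/4$. Lemma \ref{lem:upper} then gives $\gamma_0\Var(g)\le e^{\omega_U(R)}R^2\|\nabla g\|^2$, so $\lambda>0$.

\emph{Part (b): (iii) implies (i) and (ii).} We verify \eqref{eq:land}. Choose $R,K_0$ with $\int_{|z|>R}q\le\alpha/4$ and $e^{-K_0}\le\alpha/4$. Call $p\in\Theta$ good if $A_\MH(p)\ge\alpha$; almost every point is good. A proposal from a good $p$ falls in
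\[
S_p=\{u:\ |u-p|\le R,\ U(u)\le U(p)+K_0\}
\]
with probability at least $\alpha/2$. Since $q$ is integrable, $\operatorname{vol}(S_p)\ge v_0$ for some $v_0>0$ independent of $p$. In particular $1\ge v_0e^{-U(p)-K_0}$, so $U$ is essentially bounded below.

The John ellipsoid of the convex hull of $S_p$ has volume at least $v_0/d^d$ and semi-axes at most $R$. The hull therefore contains a ball whose radius $r_0>0$ does not depend on $p$. By Carath\'eodory's theorem and $d$ applications of almost convexity, $U\le U(p)+K_0+d\,\omega_U(2R)$ on the hull.

Fix $\theta\in\Theta$ and let $m=\essinf_{B(\theta,\delta/2)}U$, which is finite. Pick a good $p\in B(\theta,\delta/2)$ with $U(p)\le m+1$. We obtain a ball $B(b,r_0)\subset\Theta$, all of whose points are within $R$ of $p$, on which
\[
U\le m+K_1,\qquad K_1=1+K_0+d\,\omega_U(2R).
\]
Set
\[
s=\frac{\delta}{4(R+\delta)},\quad \rho'=\frac{sr_0}2,\quad \rho=\min\Big\{\rho',\frac\delta4\Big\},\quad D=B(\theta+s(b-\theta),\rho').
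\]
Let $y\in D$ and $\theta'\in\Theta$ with $|\theta'-\theta|\le\rho$. The point $u=\theta'+(y-\theta')/s$ satisfies $|u-b|<(\rho'+\rho)/s\le r_0$. Hence $u\in\Theta$ and $|u-\theta'|<R+\delta$. It follows that $y\in\Theta$, $|y-\theta'|<\delta/4$ and $y\in B(\theta,\delta/2)$. Thus $U(y)\ge m$ for almost every $y\in D$.

Since $2s\le1$, the point $2y-\theta'$ lies between $y$ and $u$. With $K_2=K_1+\omega_U(R+\delta)$,
\[
U(2y-\theta')\le\max\{U(y),U(u)\}+\omega_U(R+\delta)\le U(y)+K_2.
\]
Finally, $y$ is the midpoint of $\theta'$ and $2y-\theta'$. Almost convexity and the last display give $U(y)\le U(\theta')+K_2+2\omega_U(\delta)$. This proves \eqref{eq:land}.
\end{proof}

\begin{remark}
Part (a) contains \cite[Theorem 6]{Wang}. We have seen that \eqref{eq:UC} implies $(\mathcal T)$. For $d>1$, that theorem assumes $U\in C^1$, $n\cdot\nabla U\to\infty$ and $\liminf n\cdot\nabla U/|\nabla U|>0$ at infinity. The first limit gives $(\mathcal B1)$. By the second, $n\cdot\nabla U\ge2\beta|\nabla U|$ far from the origin, for some $\beta\in(0,1/2]$. For large $|\theta|$ we have $|n(y)-n(\theta)|\le\beta$ on $B(\theta,3)$. Hence $u\cdot\nabla U\le0$ there whenever $|u+n(\theta)|\le\beta$, which is $(\mathcal B2)$.

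For $d=1$, the tail hypothesis of \cite{Wang} is $(\mathcal B1)$, which implies $(\mathcal B2)$ after enlarging $R_0$. We read that hypothesis with the regularity used in \cite{MT}: a continuous posterior, and a proposal bounded below near the origin.
\end{remark}

For exponential families, no condition on the likelihood or on the tails remains.

\begin{corollary}\label{cor:iff}
For any exponential family \eqref{eq:family} with $V$ almost convex, $P_\EX$ is geometrically ergodic if and only if $P_\MH$ is. If the prior is log-concave, both statements are equivalent to $\alpha>0$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:key} gives $(\mathcal T)$, and \eqref{eq:U} gives $\omega_U\le\omega_V$. Apply Theorem \ref{thm:ge}(b), and recall that $\lambda>0$ for convex $U$.
\end{proof}

The hypothesis on $V$ cannot simply be deleted, even for proper priors.

\begin{example}[A prior that cancels the likelihood]\label{eg:prior}
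Observe $x=0$ from a Poisson distribution with log mean $\theta$. Let $\psi$ be continuous, equal to $e$ on $(-\infty,0]$, equal to $e^{(j+1)^2}$ on $I_j=[j^2,j^2+j]$ for $j\ge1$, and linear in between. Then $\psi(\theta)\ge e^\theta$, so the prior
\[
\pi(\theta)\propto\exp\{e^\theta-\psi(\theta)-|\theta|\}
\]
is proper. The potential $U=|\theta|+\psi+\text{const}$ satisfies $(\mathcal B)$. The proof of Theorem \ref{thm:ge}(a) does not use $(\mathcal T)$ for $P_\MH$, so $P_\MH$ is geometrically ergodic.

If $\theta,\theta+z\in I_j$, then \eqref{eq:poisson} gives
\[
a_\EX(\theta,\theta+z)\le\E\sqrt\Lambda\le\exp\{|z|/2-\tfrac12e^{j^2}(e^{z/2}-1)^2\}.
\]
By dominated convergence, $A_\EX\to0$ uniformly on the middle third of $I_j$ as $j\to\infty$. By \eqref{eq:basic}, $P_\EX$ is not geometrically ergodic for any $q$.
\end{example}

\subsubsection{A dimension-free comparison for Gaussian proposals}

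The volume argument above gives constants that deteriorate quickly with $d$. For Gaussian proposals a different argument removes this dependence.

\begin{theorem}\label{thm:rate}
Consider any exponential family \eqref{eq:family} with a log-concave prior. Let $q$ be the $N(0,\Sigma)$ density, with $\Sigma$ any positive definite matrix. Then $A_\EX\ge\alpha^7/6000$ on $\Theta$, and
\begin{equation}\label{eq:forms}
10^{-6}\alpha^9\,\cE_\MH(f)\le\cE_\EX(f)\le\cE_\MH(f)\qquad\text{for all }f\in L^2(\mu).
\end{equation}
Moreover,
\begin{equation}\label{eq:gaps}
10^{-6}\alpha^9\min\{1,\lambda_\Sigma/2\}\le\gamma(P_\EX)\le\gamma(P_\MH)\le\min\{\alpha,\lambda_\Sigma/2\}.
\end{equation}
In particular, $\gamma(P_\EX)\ge10^{-6}\alpha^9\gamma(P_\MH)\ge10^{-6}\gamma(P_\MH)^{10}$.
\end{theorem}

\begin{proof}
Replacing $(\theta,T)$ by $(\Sigma^{-1/2}\theta,\Sigma^{1/2}T)$, we may assume $\Sigma=I$. Since $U$ is convex, Lemma \ref{lem:upper} with $R=\infty$ gives
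\begin{equation}\label{eq:grad}
\cE_\MH(g)\le\tfrac12\|\nabla g\|^2.
\end{equation}
Together with \eqref{eq:basic} and the positivity of $P_\MH$, this proves all the upper bounds.

For the lower bounds assume $\alpha>0$. We will show that
\begin{equation}\label{eq:goal}
P_\EX\text{ is }(\alpha/2,\ \alpha^7/6000)\text{-close coupling.}
\end{equation}
Fix $\theta,\theta'\in\Theta$ such that $v=\theta'-\theta$ has $|v|\le\alpha/2$. Put $t=\sqrt2-1$ and $\zeta=\alpha^7/256$.

The function $p\mapsto\Prob(p+\xi\in\Theta)$ is continuous and dominates $A_\MH$, so it is at least $\alpha>\zeta$ on all of $\Theta$. Hence there is a real number $m$ with
\begin{equation}\label{eq:quantile}
\Prob(U(\theta+\xi)<m)\le\zeta\le\Prob(U(\theta+\xi)\le m).
\end{equation}
Define
\[
h=\min\{1,e^{m-U}\},\qquad H(u)=\min\{h(u),h(u-tv)\},
\]
and let $L=\{p\in\Theta:U(p)\le m,\ A_\MH(p)\ge\alpha\}$. By \eqref{eq:quantile}, $\int_L\varphi_\theta\ge\zeta$.

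\emph{Step 1: one Gaussian step from $L$.} For $p\in L$ we have $h\ge a_\MH(p,\cdot)$, so $\E h(p+\xi)\ge\alpha$. For $s\in(0,1)$ the set $C_s=\{h>s\}$ is convex, and $\{H>s\}=C_s\cap(C_s+tv)$. If $v\ne0$, each line parallel to $v$ meets $C_s\setminus(C_s+tv)$ in length at most $t|v|$. So this set has probability at most $t|v|/\sqrt{2\pi}$ under $\varphi_p$. Integrating over $s$ gives
\begin{equation}\label{eq:step1}
\E H(p+\xi)\ge\alpha-\frac{t|v|}{\sqrt{2\pi}}\ge0.9\,\alpha\qquad(p\in L).
\end{equation}

\emph{Step 2: two Gaussian steps from $\theta$.} We combine the Gaussian case of F.-Y. Wang's Harnack inequality \cite{FYW} with Maurey's use of the Pr\'ekopa--Leindler inequality \cite{Mau}.

Let $\Psi(y)=\E[H(y+\xi)^{5/2}]$. A change of measure and H\"older's inequality give
\[
\E H(p+\xi)=\E\big[H(y+\xi)e^{(p-y)\cdot\xi-|p-y|^2/2}\big]\le\Psi(y)^{2/5}e^{|p-y|^2/3}.
\]
By \eqref{eq:step1}, $\Psi(y)\ge(0.9\alpha)^{5/2}e^{-5|y-p|^2/6}$ for all $p\in L$ and $y\in\R^d$. If $y=\frac58p+\frac38b$, expanding the squares shows that
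\[
\varphi_\theta(p)^{5/8}\varphi_\theta(b)^{3/8}=\varphi_\theta(y)e^{-5|y-p|^2/6}.
\]
Consequently, for all $p,b\in\R^d$,
\[
(\Psi\varphi_\theta)(\tfrac58p+\tfrac38b)\ge(0.9\alpha)^{5/2}\,(\mathbf 1_L\varphi_\theta)(p)^{5/8}\,\varphi_\theta(b)^{3/8}.
\]
The Pr\'ekopa--Leindler inequality \cite{BL} states that if nonnegative measurable functions satisfy $F(sp+(1-s)b)\ge F_0(p)^sF_1(b)^{1-s}$ for all $p,b$ and a fixed $s\in(0,1)$, then $\int F\ge(\int F_0)^s(\int F_1)^{1-s}$. It yields
\begin{equation}\label{eq:step2}
\E\big[H(\theta+\sqrt2\,\xi)^{5/2}\big]=\int\Psi\varphi_\theta\ge(0.9\alpha)^{5/2}\zeta^{5/8}\ge4\zeta.
\end{equation}
The last inequality uses $0.9^{5/2}>1/2$ and $\zeta^{-3/8}=8\alpha^{-21/8}\ge8\alpha^{-5/2}$.

\emph{Step 3: one exchange step, extrapolated.} In \eqref{eq:step2}, the vector $\sqrt2\,\xi$ arose as a sum of two independent steps. We now read it as a single step continued in its own direction. For $y=\theta+\xi$,
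\[
y+t(y-\theta)=\theta+\sqrt2\,\xi,\qquad y+t(y-\theta')=\theta+\sqrt2\,\xi-tv.
\]
Suppose that $U(y)\ge m$ and $H(\theta+\sqrt2\,\xi)>0$. Then both extrapolated points lie in $\Theta$, so $y\in\Theta$. Also $a_\MH(y,\cdot)\ge h$. Since $\omega_V=0$ and $1/t<5/2$, Lemma \ref{lem:key} gives
\begin{equation}\label{eq:step3}
\min\{a_\EX(\theta,y),a_\EX(\theta',y)\}\ge\tfrac16H(\theta+\sqrt2\,\xi)^{5/2}.
\end{equation}
This is trivial when the right side vanishes. By \eqref{eq:quantile}, it therefore holds outside an event of probability at most $\zeta$.

Next let $r=\sqrt{2\log(1/\zeta)}$. The quantity $\alpha^2r^2=\alpha^2(16\log2+14\log(1/\alpha))$ is increasing in $\alpha\in(0,1]$, so $\alpha r<3.5$. The event $\{v\cdot\xi<-r|v|\}$ has probability at most $\zeta$. Outside it,
\[
\varphi_{\theta'}(y)/\varphi_\theta(y)=e^{v\cdot\xi-|v|^2/2}\ge e^{-2}.
\]
As $H\le1$, removing the two exceptional events from \eqref{eq:step2} costs at most $2\zeta$. The integral in \eqref{eq:cc} is thus at least
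\[
\frac{e^{-2}}6(4\zeta-2\zeta)=\frac{\alpha^7}{768e^2}\ge\frac{\alpha^7}{6000}.
\]
This proves \eqref{eq:goal}. Taking $\theta'=\theta$ gives the bound on $A_\EX$.

\emph{Step 4: conclusion.} For $\rho=\alpha/2$ and $\varepsilon=\alpha^7/6000$ we have $\varepsilon(2+4/\rho)^{-2}\ge10^{-6}\alpha^9$. Lemma \ref{lem:smooth} now gives \eqref{eq:gaps}. For bounded $f$, take $g$ from that lemma, applied to $P_\EX$ with the minus sign. Since $\sqrt{\cE_\MH}$ is a seminorm bounded by $\sqrt2\,\|\cdot\|$, \eqref{eq:grad} gives
\[
\sqrt{\cE_\MH(f)}\le\sqrt2\,\|f-g\|+\frac{\|\nabla g\|}{\sqrt2}\le\Big(2+\frac4\rho\Big)\sqrt{\frac{\cE_\EX(f)}{\varepsilon}}.
\]
Bounded functions are dense in $L^2(\mu)$, so \eqref{eq:forms} follows.
\end{proof}

The power of $\alpha$ in \eqref{eq:forms} reflects a real loss.

\begin{example}[The exponent is at least $3$]\label{eg:ball}
Fix $b,M>0$ and put $R=d/b$. Let $\nu$ be the sum of $e^{MR}\delta_0$ and the uniform probability on the sphere of radius $M$ in $\R^d$. Take $T(w)=w$, $x=0$, a flat prior on $\R^d$, and $\Sigma=I$. Then $U=\eta+\text{const}$. The function $\eta$ is radial and nondecreasing in $|\theta|$, grows linearly at infinity, and lies in $[MR,MR+\log2]$ on $B(0,R)$.

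It follows that $a_\MH(\theta,y)\ge1/2$ whenever $|y|\le\max\{R,|\theta|\}$. The probability of proposing such a $y$ is smallest at $|\theta|=R$. For $|\theta|\le R$ this is Anderson's inequality. For $|\theta|\ge R$ the probability equals $\Prob(2|\theta|\xi_1+|\xi|^2\le0)$, which increases with $|\theta|$. Thus, for every $M$,
\[
\alpha\ge\tfrac12\Prob(2R\xi_1+|\xi|^2\le0),
\]
and the right side tends to $\tfrac12\Phi(-b/2)$ as $d\to\infty$.

Start the exchange chain at $\theta_0=(R+b,0,\dots,0)$ and propose $y=\theta_0+z$. Here $\Lambda=e^{-z\cdot w}$. If $|y|>R$, then $w/M\to y/|y|$ in probability as $M\to\infty$. If also $z\cdot y>0$, then $a_\EX(\theta_0,y)\to0$. Hence
\[
\limsup_{M\to\infty}A_\EX(\theta_0)\le\Prob\big(|\theta_0+\xi|\le R\ \text{ or }\ \xi\cdot(\theta_0+\xi)\le0\big).
\]
As $d\to\infty$, we have $|\xi|^2/d\to1$, and the two events reduce to $\xi_1\le-3b/2$ and $\xi_1\le-b$. The right side tends to $\Phi(-b)$.

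Suppose that $\cE_\EX\ge c\,\alpha^k\cE_\MH$ held with absolute constants $c>0$ and $k\ge0$. The function $A_\EX$ is continuous, so indicators of balls shrinking to $\theta_0$ would give $A_\EX(\theta_0)\ge c\,\alpha^{k+1}$. Then $\Phi(-b)\ge c\,(\Phi(-b/2)/2)^{k+1}$ for every $b$. Letting $b\to\infty$ forces $k\ge3$.
\end{example}

\subsubsection{The central limit theorem and asymptotic variance}

Let $(\theta_i)$ be a stationary reversible chain with $\gamma(P)>0$, and let $f\in L_0^2(\mu)$. By \cite{KV}, $n^{-1/2}\sum_{i\le n}f(\theta_i)$ is asymptotically normal with variance
\[
\sigma^2(P,f)=2\langle f,(I-P)^{-1}f\rangle-\|f\|^2.
\]
The bound on $\sigma^2(P_\EX,f)/\sigma^2(P_\MH,f)$ in \cite[Theorem 7]{Wang} contains the relaxation time of the exchange chain as a factor. In the setting of Theorem \ref{thm:rate}, a function of $\alpha$ alone suffices.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:rate}, suppose that $\alpha>0$. Then $P_\EX$ satisfies a central limit theorem for every $f\in L_0^2(\mu)$, and
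\[
\sigma^2(P_\MH,f)\le\sigma^2(P_\EX,f)\le2\cdot10^6\alpha^{-9}\,\sigma^2(P_\MH,f).
\]
\end{corollary}

\begin{proof}
Both gaps are positive by \eqref{eq:gaps}. As in \cite{CPS}, we use the formula
\[
\langle f,(I-P)^{-1}f\rangle=\sup_g\{2\langle f,g\rangle-\cE(g)\}.
\]
Together with \eqref{eq:forms}, it gives the first inequality, and also
\[
\sigma^2(P_\EX,f)+\|f\|^2\le10^6\alpha^{-9}\big(\sigma^2(P_\MH,f)+\|f\|^2\big).
\]
Since $P_\MH$ is positive, $\|f\|^2\le\sigma^2(P_\MH,f)$.
\end{proof}

\subsection{Practical applications: count models, point processes and explicit rates}

For log-concave priors, Corollary \ref{cor:iff} leaves only the condition $\alpha>0$ to be checked. It is often automatic.

\begin{proposition}\label{prop:apps}
For an exponential family with a log-concave prior and a proper posterior, $P_\EX$ is geometrically ergodic in each of the following cases:
\begin{enumerate}
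\item $d=1$;
\item $\Theta$ is bounded;
\item $\Theta$ is the interior of the natural parameter space, $V$ is Lipschitz, and $T$ takes values in $T_0+C$ for a vector $T_0$ and a closed convex cone $C$ containing no line.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\delta>0$ so that $q$ is bounded away from zero on $B(0,\delta)$. It suffices to find $K$ such that $\{y\in B(\theta,\delta):U(y)\le U(\theta)+K\}$ has volume bounded below uniformly in $\theta\in\Theta$.

In the first two cases, fix a closed ball $J\subset\Theta$. A log-concave probability density is bounded, so $K=\sup_JU-\inf U$ is finite. On the convex hull of $J\cup\{\theta\}$ we have $U\le U(\theta)+K$. If $d=1$, this hull is an interval containing $\theta$ and at least as long as $J$. If $\Theta$ is bounded, the hull contains $\theta+s(J-\theta)$, which lies in $B(\theta,\delta)$ for a fixed small $s>0$.

In the third case, the polar cone of $C$ has nonempty interior, so it contains a ball $D\subset B(0,\delta)$. For $z\in D$ we have $z\cdot T\le\delta|T_0|$, and therefore $\eta(\theta+z)\le\eta(\theta)+\delta|T_0|$. Thus $\Theta+z\subset\Theta$. By \eqref{eq:U}, $U(\theta+z)-U(\theta)$ is bounded above uniformly in $\theta\in\Theta$ and $z\in D$.
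\end{proof}

\begin{example}[One-parameter families]
The first case covers Poisson counts with a logarithmic link and a Gaussian prior. It also covers the likelihood $\theta e^{-\theta x}$ with an exponential prior. For that model, \cite[Example 4]{Wang} exhibits an independence proposal under which the exchange chain is not geometrically ergodic. With a random-walk proposal it is, although \eqref{eq:UC} fails as $\theta\downarrow0$.
\end{example}

\begin{example}[Strauss and Conway--Maxwell--Poisson models, revisited]
In Examples \ref{eg:strauss} and \ref{eg:cmp}, $T$ takes values in a quadrant. By the third case, the exchange chain is geometrically ergodic under Laplace, logistic or flat priors on $\Theta$, whenever the posterior is proper.
\end{example}

Any lower bound on $\alpha$ can be inserted into \eqref{eq:gaps}. For instance, let $\Theta=\R^d$, and let $U$ be twice continuously differentiable with $\|\nabla^2U\|_{\mathrm{op}}\le L_0+L_1|\nabla U|$. This allows $U$ to grow exponentially. Power \cite[Proposition 8 and Section 3.4]{Power} shows that $\alpha$ is bounded below by a positive absolute constant when
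\[
\Sigma=s^2I,\qquad s=c_0\min\{(L_0d)^{-1/2},(L_1d)^{-1}\},
\]
where $c_0$ is a small absolute constant. If the model is an exponential family and $V-k|\theta|^2/2$ is convex with $k>0$, then \eqref{eq:gaps} gives $\gamma(P_\EX)\ge c_1\min\{1,ks^2\}$ for an absolute constant $c_1>0$.

\section{Conclusion}\label{sec:conclusion}

Uniform overlap of the data distributions is not needed for the random-walk exchange algorithm to converge geometrically. In an exponential family with an almost convex $V$, the exchange chain is geometrically ergodic exactly when the Metropolis--Hastings chain is. With a log-concave prior and Gaussian proposals, the loss per iteration is controlled by the smallest acceptance rate of the Metropolis--Hastings chain alone.

Several questions remain open. The best exponent in \eqref{eq:forms} lies between $3$ and $9$, and we have not determined it. Our numerical constants are too conservative to prescribe run lengths. The dimension-free bound is proved only for Gaussian proposals and log-concave priors. Finally, we count iterations and assume exact draws from $p_\theta$, so a full complexity bound would also have to include the cost of those draws.

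\begin{thebibliography}{99}
\small

\bibitem{ALPW} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34 (2024).

\bibitem{AYDC} C. Andrieu, S. Y{\i}ld{\i}r{\i}m, A. Doucet and N. Chopin. Metropolis--Hastings with averaged acceptance ratios. arXiv:2101.01253.

\bibitem{Bax} P. H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. \emph{Ann. Appl. Probab.} 15 (2005).

\bibitem{Bob} S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27 (1999).

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976).

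\bibitem{CF} A. Caimo and N. Friel. Bayesian inference for exponential random graph models. \emph{Social Networks} 33 (2011).

\bibitem{CPS} S. Caracciolo, A. Pelissetto and A. D. Sokal. Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. \emph{J. Stat. Phys.} 60 (1990).

\bibitem{Haj} P. Haj{\l}asz. Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.} 5 (1996).

\bibitem{JH} S. F. Jarner and E. Hansen. Geometric ergodicity of Metropolis algorithms. \emph{Stochastic Process. Appl.} 85 (2000).

\bibitem{KV} C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104 (1986).

\bibitem{LS} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4 (1993).

\bibitem{Mau} B. Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.} 1 (1991).

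\bibitem{MT} K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. \emph{Ann. Statist.} 24 (1996).

\bibitem{MGM} I. Murray, Z. Ghahramani and D. J. C. MacKay. MCMC for doubly-intractable distributions. \emph{Proc. 22nd Conference on Uncertainty in Artificial Intelligence} (2006).

\bibitem{Power} S. Power. Robustness of random-walk Metropolis for steep potentials. arXiv:2608.20279.

\bibitem{RR} G. O. Roberts and J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} 2 (1997).

\bibitem{RT} G. O. Roberts and R. L. Tweedie. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. \emph{J. Appl. Probab.} 38A (2001).

\bibitem{SL} C. Sherlock and A. Lee. Variance bounding of delayed-acceptance kernels. arXiv:1706.02142.

\bibitem{FYW} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109 (1997).

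\bibitem{Wang} G. Wang. On the theoretical properties of the exchange algorithm. \emph{Bernoulli} 28 (2022). arXiv:2005.09235.

\bibitem{YW} W. Yuan and G. Wang. Markov chain Monte Carlo without evaluating the target: an auxiliary variable approach. arXiv:2406.05242.

\end{thebibliography}

\end{document}
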